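# Threshold-Screened Private ADMM and the $\mathcal O(1/K)$ Rate of the Arrow–Hurwicz Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the private robust ADMM (PR-ADMM) of Ding et al., an agent replaces a neighbor's noisy model by its own once their accumulated disagreement passes a threshold. The existing convergence analysis does not include this replacement. We show that every finite threshold turns ADMM, up to a summable perturbation, into the Arrow–Hurwicz method with constant step sizes. This classical method can cycle, and we know of no earlier proof that its averages converge on general convex problems. We prove that they converge at rate $\mathcal O(1/K)$ on every bilinearly coupled convex–concave problem with a saddle point, provided that the product of the step sizes and the squared coupling norm is less than 2. The constant 2 cannot be increased. The theorem needs no smoothness, strong convexity, bounded domain or interior solution, and independent noise enters only through the sum of its variances. Consequently, PR-ADMM converges at rate $\mathcal O(1/K)$ on every connected network, for every finite threshold and every summable variance schedule. On a fixed network with $n$ records per agent, $d$ parameters and a total budget of $\rho$-zCDP, it attains excess empirical risk $\mathcal O(1/K+\sqrt d/(n\sqrt\rho))$.**

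***Index Terms*—differential privacy, decentralized ADMM, threshold screening, Arrow–Hurwicz method, alternating gradient descent–ascent**

## I. Introduction

Decentralized ADMM lets a network train a common model while each agent keeps its own records [2]. On general convex problems, its averaged iterate has error $\mathcal O(1/K)$ after $K$ rounds [3], [4]. The exchanged models can reveal the records, so private versions add noise. Zhang and Zhu [5] perturb the dual variables, and Zhang et al. [6] perturb the penalty. Gaussian noise is analyzed in [7]–[9].

Ding et al. [1] combine Gaussian noise of decaying variance with a screening rule adapted from Li et al. [10]. Each agent adds up its disagreement with each neighbor. When the total passes a threshold $U$, it uses its own model in place of that neighbor's in the primal update. They state an $\mathcal O(1/K)$ rate for general convex objectives. Their proof, however, starts from the recursion without replacements [1, (16)–(17)]. Under one of their two noise schedules, every link is eventually screened with probability one (Lemma 1 below).

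Screening removes the augmentation term that stabilizes ADMM. What remains is the Arrow–Hurwicz method [11], [12], known in game theory as alternating gradient descent–ascent. The strongest results we know for it are the following. Chambolle and Pock [13] obtain $\mathcal O(1/\sqrt K)$ using a bounded domain and a step size that depends on $K$. He et al. [14] show that the iterates can cycle, and prove convergence under strong convexity. The $\mathcal O(1/K)$ analyses in [13], [15] need an added extrapolation step. For bilinear games, Bailey et al. [16] obtain $\mathcal O(1/K)$ without constraints, and Wibisono et al. [17] obtain $\mathcal O(K^{-2/3})$ for a mirror variant with constraints. Nan et al. [18] prove $\mathcal O(1/K)$ for matrix games with small steps, either with an interior equilibrium or locally. They give numerical evidence for the general constrained case.

This paper proves the general statement and applies it to PR-ADMM. The contributions are as follows.

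- We prove that the constant-step Arrow–Hurwicz method has bounded iterates and an $\mathcal O(1/K)$ ergodic rate for arbitrary closed convex functions (Theorem 2). The bound is dimension-free and tolerates independent noise and adaptive summable errors.
- We show that its step-size constant, 2, is sharp (Theorem 5).
- We prove the $\mathcal O(1/K)$ rate of PR-ADMM with screening included, for both objective error and disagreement (Theorem 3). We also bound its error at a fixed total privacy budget (Theorem 4).

The proof weights subgradient inequalities between all pairs of iterations. Such weights are the multipliers of Zames and Falb [19] and Willems and Brockett [20], brought to optimization by Lessard et al. [21]. We also use the quadratic invariant of the unconstrained method [16] and the resampling device of Efron and Stein [22]. The new ingredients are an infinitely supported multiplier that cancels all low frequencies exactly, and an estimate that makes it compatible with noise.

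Section II gives the setting. Section III treats privacy and reduces PR-ADMM to the Arrow–Hurwicz method. Section IV proves convergence, Section V gives examples, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_S^2=x^TSx$. The map $\operatorname{prox}_\varphi$ sends $v$ to the minimizer of $\varphi(p)+\frac12\|p-v\|^2$. The letter $C$ denotes an absolute constant and $C_b$ a constant depending only on $b$. Both may change from line to line.

## II. Problem Setting and Preliminaries

### A. Problem Setting

A connected undirected graph has $N\ge2$ agents and $E$ links. Agent $i$ has neighbor set $\mathcal V_i$, degree $m_i$, records $o_{i,1},\dots,o_{i,n}$, and objective
$$f_i(w)=\frac1n\sum_{t=1}^n\ell(w;o_{i,t})+\frac1N\mathcal R(w),\qquad w\in\mathbb R^d .$$
The loss is convex and $V$-Lipschitz in $w$, and the regularizer $\mathcal R$ is finite and convex. Neither need be differentiable. We assume that $\sum_if_i$ has a minimizer $w^*$.

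For $x=(x_1,\dots,x_N)$, put $f(x)=\sum_if_i(x_i)$, and let $x^*=(w^*,\dots,w^*)$. By optimality there is $g^*\in\partial f(x^*)$ with $\sum_ig_i^*=0$.

Let $M$ and $L$ be the degree and Laplacian matrices, acting on $\mathbb R^{Nd}$. Let $\lambda_2$ be the least positive eigenvalue of $L$, and let $\Pi$ be the orthogonal projection onto the range of $L$. Thus $\|\Pi x\|$ is the distance from $x$ to consensus. We use the standard facts $L\preceq2M$ and $\lambda_2\le2\min_im_i$.

### B. Preliminaries

*1) The Arrow–Hurwicz Method:* Let $\varphi,\psi$ be closed proper convex functions on Euclidean spaces. Suppose that
$$\mathcal L(p,q)=\varphi(p)+\langle Bp,q\rangle-\psi(q)$$
has a saddle point $z^*=(p^*,q^*)$. From a fixed $z^0=(p^0,q^0)$, the method with perturbations $e^k=(e_p^k,e_q^k)$ computes
$$\begin{aligned}p^k&=\operatorname{prox}_\varphi(p^{k-1}-B^Tq^{k-1}+e_p^k),\\ q^k&=\operatorname{prox}_\psi(q^{k-1}+Bp^k+e_q^k),\end{aligned}\qquad k=1,\dots,K.\tag{1}$$
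Unit steps lose no generality. A coupling matrix $A$ with steps $\tau,\tau'$ gives $B=\sqrt{\tau\tau'}A$ after rescaling the variables. Accuracy is measured by
$$\operatorname{Gap}(z',z)=\mathcal L(p',q)-\mathcal L(p,q').$$

**Definition 1.** *The perturbations are admissible with parameters $(\Sigma,D)$ if $e^k=\zeta^k+r^k$, where:*

- *the $\zeta^k$ are independent with mean zero, and $\sum_k\mathbb E\|\zeta^k\|^2\le\Sigma^2$;*
- *each $r^k$ is a measurable function of $\zeta^1,\dots,\zeta^k$, and $\sum_k\|r^k\|\le D$ for every outcome.*

*2) Differential Privacy:* A mechanism is $\rho$-zCDP if changing one record changes its output law by at most $a\rho$ in Rényi divergence of every order $a>1$. We use three facts from [23].

- Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

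## III. Private ADMM with Threshold Screening

We restate the algorithm of [1]. As there, the replacement affects only the primal update.

> **Algorithm 1** (PR-ADMM). Fix $\eta>0$, $0\le U<\infty$, variances $\sigma_{i,k}^2$ and a starting point $\tilde x^0=x^0$, all independent of the data. Set $\alpha^0=0$. For $k=0,\dots,K-1$, each agent $i$ does the following.
>
> 1. Call the link to $j\in\mathcal V_i$ *active* if $\sum_{t=0}^k\|\tilde x_i^t-\tilde x_j^t\|\le U$, and *screened* otherwise. Put $v_{ij}^k=\tilde x_j^k$ on active links and $v_{ij}^k=\tilde x_i^k$ on screened links.
> 2. Solve $0\in\partial f_i(x_i^{k+1})+\alpha_i^k+2\eta m_ix_i^{k+1}-\eta\big(m_i\tilde x_i^k+\sum_{j\in\mathcal V_i}v_{ij}^k\big)$.
> 3. Broadcast $\tilde x_i^{k+1}=x_i^{k+1}+\xi_i^{k+1}$, with fresh noise $\xi_i^{k+1}\sim\mathcal N(0,\sigma_{i,k+1}^2I_d)$.
> 4. Set $\alpha_i^{k+1}=\alpha_i^k+\eta\sum_{j\in\mathcal V_i}(\tilde x_i^{k+1}-\tilde x_j^{k+1})$.

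The two schedules in [1] are
$$\sigma_{i,k+1}^2=\sigma_{i,1}^2R_P^{\lfloor k/K_p\rfloor}\quad\text{and}\quad\sigma_{i,k+1}^2=\frac{\sigma_{i,1}^2}{R_Tk(k+1)},\qquad k\ge1,\tag{2}$$
where $0<R_P<1$, $R_T>0$ and $K_p$ is a positive integer.

Privacy follows from the usual sensitivity argument [24]. We include it because it gains a factor $1/n$ over [1, Lemma 5].

**Theorem 1.** *The transcript of Algorithm 1 is $\rho$-zCDP with*
$$\rho=\max_i\sum_{k=1}^K\frac{V^2}{2\eta^2m_i^2n^2\sigma_{i,k}^2}.$$

*Proof.* Condition on the earlier broadcasts, which determine $\alpha^k$ and all screening decisions. Changing a record of agent $i$ then affects only that agent's next broadcast. Step 2 minimizes a $2\eta m_i$-strongly convex function, and the change adds a $(2V/n)$-Lipschitz function to it. The two minimizers therefore satisfy $2\eta m_i\|x-x'\|^2\le(2V/n)\|x-x'\|$. The sensitivity is at most $V/(\eta m_in)$, and composition gives the claim. □

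The second schedule in (2) has $\sum_k\sigma_{i,k}=\infty$. In that case no choice of $U$ avoids screening.

**Lemma 1.** *If the algorithm runs indefinitely and $\sum_k\sigma_{i,k}=\infty$, then almost surely every link at $i$ is eventually screened.*

*Proof.* Given the past and $\xi_j^k$, the first coordinate of $\tilde x_i^k-\tilde x_j^k$ is Gaussian with variance $\sigma_{i,k}^2$. Its absolute value is at least $\sigma_{i,k}/2$ with probability at least $1/2$. Hence the conditional means of $\min\{1,\|\tilde x_i^k-\tilde x_j^k\|\}$ have infinite sum. By Lévy's conditional Borel–Cantelli lemma, so do the variables themselves, almost surely. □

**Lemma 2.** *In the variables $p=(2\eta M)^{1/2}x$, Algorithm 1 is an instance of (1) with*
$$\varphi(p)=f(x),\qquad\psi=0,\qquad B=L^{1/2}(2M)^{-1/2},\qquad q^0=0.$$
*Here $\|B\|\le1$, and the perturbations are admissible with*
$$\Sigma^2=2\eta d\sum_{k=1}^K\sum_im_i\sigma_{i,k}^2,\qquad D=\sqrt\eta\,EU.$$

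*Proof.* The bound on $B$ follows from $L\preceq2M$. Let $L_k$ be the Laplacian of the links active at iteration $k$. Step 2 reads
$$0\in\partial f(x^{k+1})+\alpha^k+2\eta M(x^{k+1}-\tilde x^k)+\eta L_k\tilde x^k.$$
Put $\nu^k=(2\eta M)^{1/2}\xi^k$, with $\nu^0=0$, and
$$q^k=\sum_{t=1}^kB(p^t+\nu^t)-B\nu^k.$$
Step 4 gives $\alpha^k=(\eta L)^{1/2}(q^k+B\nu^k)$. Multiplying the inclusion by $(2\eta M)^{-1/2}$, we obtain (1) with
$$\zeta^{k+1}=\big((I-B^TB)\nu^k,\;B\nu^k\big),\qquad r^{k+1}=\big(-\sqrt{\eta/2}\,M^{-1/2}L_k\tilde x^k,\;0\big).$$

Since $0\preceq B^TB\preceq I$, we have $\|\zeta^{k+1}\|\le\|\nu^k\|$, which gives $\Sigma$. Also $\nu^k=\zeta_p^{k+1}+B^T\zeta_q^{k+1}$, so $r^{k+1}$ is a function of $\zeta^1,\dots,\zeta^{k+1}$. Finally,
$$\|r^{k+1}\|\le\sqrt\eta\sum_{\{i,j\}\text{ active at }k}\|\tilde x_i^k-\tilde x_j^k\|.$$
By Step 1, the disagreements on a link add up to at most $U$ while it is active. This gives $D$. □

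## IV. Convergence Analysis

The main result concerns the general iteration (1).

**Theorem 2.** *Let $0<b<2$ and $\|B\|^2\le b$, and let the perturbations be admissible. Put*
$$\Delta^2=\|z^0-z^*\|^2+\Sigma^2+D^2,\qquad\hat z^K=\frac1K\sum_{k=1}^Kz^k.$$
*Then for every $K\ge1$ and $\varrho\ge0$,*
$$\mathbb E\max_{k\le K}\|z^k-z^*\|^2\le C_b\Delta^2,\qquad\mathbb E\sup_{\|z-z^*\|\le\varrho}\operatorname{Gap}(\hat z^K,z)\le\frac{C_b(\Delta^2+\varrho^2)}K.$$

Subsection A isolates a nonnegative defect in the natural energy inequality. Subsections B and C bound the sum of the defects independently of $K$. Subsection D applies the theorem to PR-ADMM.

### A. Energy Estimates

Put $F(z)=\varphi(p)+\psi(q)$ and
$$G=\begin{pmatrix}I&0\\-B&I\end{pmatrix},\qquad S=\frac{G+G^T}2,\qquad J=\frac{G-G^T}2.$$
Since $\|B\|<\sqrt2$, we have $\frac14I\preceq S\preceq2I$ and $\|G\|\le3$. Iteration (1) says that some $u^k\in\partial F(z^k)$ satisfies
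$$e^k-u^k=Gz^k-G^Tz^{k-1}=S(z^k-z^{k-1})+J(z^k+z^{k-1}).\tag{3}$$
Moreover,
$$\operatorname{Gap}(z',z)=F(z')-F(z)+\langle2Jz,z'-z\rangle.$$

The saddle condition is $u^*:=-2Jz^*\in\partial F(z^*)$. Translate the variables by $z^*$ and replace $F$ by $F(z^*+\cdot)-F(z^*)-\langle u^*,\cdot\rangle$. This preserves (3) and the gap. In proving Theorem 2, we may therefore assume
$$z^*=0,\qquad F\ge0,\qquad F(0)=0.$$

The map $\mathcal T=(G+\partial F)^{-1}$ is defined everywhere by the two proximal steps. It fixes $0$, and it is 4-Lipschitz because $G+\partial F$ is $\frac14$-strongly monotone. We have $z^k=\mathcal T(G^Tz^{k-1}+e^k)$. Thus $z^k$ and $u^k$ are square integrable. As $0\le F(z^k)\le\langle u^k,z^k\rangle$, all expectations below are finite.

Define the *defects* by $\beta_1=0$ and
$$\beta_k=F(z^{k-1})-F(z^k)-\langle u^k,z^{k-1}-z^k\rangle\ge0,\qquad2\le k\le K.$$
The subgradient at $z^k$ is then an approximate subgradient at $z^{k-1}$. That is, for $k\ge2$ and all $z$,
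$$F(z)\ge F(z^{k-1})+\langle u^k,z-z^{k-1}\rangle-\beta_k.\tag{4}$$
Write
$$\Theta=\sum_{k=1}^K\beta_k,\qquad Z=\max_{0\le k\le K}\|z^k\|,\qquad X=\max_{1\le k\le K}\Big|\sum_{l=2}^k\langle e^l,z^l+z^{l-1}\rangle\Big|.$$

**Lemma 3.** *For $2\le k\le K$ and $z\in\operatorname{dom}F$,*
$$\begin{aligned}\operatorname{Gap}(z^k,z)+\operatorname{Gap}(z^{k-1},z)\le{}&\|z^{k-1}-z\|_S^2-\|z^k-z\|_S^2\\&+\beta_k+\langle e^k,z^k+z^{k-1}-2z\rangle.\end{aligned}\tag{5}$$
*Furthermore, $\mathbb EZ^2+\mathbb EX\le C(\Delta^2+\mathbb E\Theta)$.*

*Proof.* Let $v=z^k+z^{k-1}-2z$. Taking the inner product of (3) with $v$ and using $\langle Jv,v\rangle=0$ gives
$$\|z^k-z\|_S^2-\|z^{k-1}-z\|_S^2+\langle u^k+2Jz,v\rangle=\langle e^k,v\rangle.$$
The subgradient inequality at $z^k$ and (4) now give (5).

Let $\check z^l=\mathcal T(G^Tz^{l-1})$. It depends only on $\zeta^1,\dots,\zeta^{l-1}$, and it satisfies $\|\check z^l\|\le12\|z^{l-1}\|$ and $\|z^l-\check z^l\|\le4\|e^l\|$. Decompose
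$$\langle e^l,z^l+z^{l-1}\rangle=\langle\zeta^l,\check z^l+z^{l-1}\rangle+\langle r^l,\check z^l+z^{l-1}\rangle+\langle e^l,z^l-\check z^l\rangle.$$
The first terms are martingale differences. Bounding their partial sums by Doob's $L^2$ inequality, and the other terms directly, we get
$$\mathbb EX\le(26\Sigma+13D)\sqrt{\mathbb EZ^2}+8(\Sigma^2+D^2).\tag{6}$$

Since $\operatorname{Gap}(z^k,0)=F(z^k)\ge0$, summing (5) at $z=0$ gives $\|z^k\|_S^2\le\|z^1\|_S^2+\Theta+X$. Also $\|z^1\|\le12\|z^0\|+4\|e^1\|$. Hence
$$\mathbb EZ^2\le C\big(\Delta^2+\mathbb E\Theta+\Delta\sqrt{\mathbb EZ^2}\big).$$
Young's inequality bounds $\mathbb EZ^2$, and then (6) bounds $\mathbb EX$. □

The weights used later pair the noise at one iteration with future iterates. The one-step Lipschitz bound would allow these correlations to grow exponentially. The next lemma controls them by the defects instead.

**Lemma 4.** *For $0\le j<K$,*
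$$\sum_{k=1}^{K-j}\big|\mathbb E\langle\zeta^k,z^{k+j}\rangle\big|\le C\sqrt{j+1}\;\Delta\sqrt{\Delta^2+\mathbb E\Theta}.$$

*Proof.* Fix $k$. Run the iteration again with $\zeta^k$ replaced by an independent copy, and mark this run by bars. It has the same law as the original run and is independent of $\zeta^k$. With $\delta^l=z^l-\bar z^l$, it follows that
$$\mathbb E\langle\zeta^k,z^{k+j}\rangle=\mathbb E\langle\zeta^k,\delta^{k+j}\rangle.\tag{7}$$

We have $\delta^{k-1}=0$ and $\|\delta^k\|\le4\|e^k-\bar e^k\|$. For $l>k$, monotonicity of $\partial F$ and inequality (4) for both runs give
$$\langle u^l-\bar u^l,\delta^l\rangle\ge0,\qquad\langle u^l-\bar u^l,\delta^{l-1}\rangle\ge-\beta_l-\bar\beta_l.$$
Subtract the two copies of (3) and take the inner product with $\delta^l+\delta^{l-1}$:
$$\|\delta^l\|_S^2-\|\delta^{l-1}\|_S^2\le\beta_l+\bar\beta_l+\|e^l-\bar e^l\|\big(\|\delta^l\|+\|\delta^{l-1}\|\big).$$
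Summing and applying Young's inequality yields
$$\max_{k\le l\le k+j}\|\delta^l\|^2\le C\Big(\sum_{l=k}^{k+j}\|e^l-\bar e^l\|\Big)^2+C\sum_{l=k}^{k+j}(\beta_l+\bar\beta_l).$$

The runs share $\zeta^l$ for $l\ne k$, and $(\sum_{l=k}^{k+j}\|r^l\|)^2\le D\sum_{l=k}^{k+j}\|r^l\|$. Therefore
$$\mathbb E\|\delta^{k+j}\|^2\le C\,\mathbb E\|\zeta^k\|^2+C\sum_{l=k}^{k+j}\mathbb E\big[D\|r^l\|+\beta_l\big].$$
Summed over $k$, the right sides are at most $C(j+1)(\Delta^2+\mathbb E\Theta)$. Apply the Cauchy–Schwarz inequality in (7), and then again in the sum over $k$. □

### B. Construction of the Weights

Let $\theta_0=\arcsin(\sqrt b/2)$. The hypothesis $b<2$ says exactly that $\theta_0<\pi/4$.

**Lemma 5.** *There are numbers $h_j\ge0$, $j\in\mathbb Z$, depending only on $b$, with*
$$h_{-1}>0,\qquad|h|:=\sum_jh_j<1,\qquad\sum_jh_j\sqrt{|j|}<\infty,$$
*such that the function*
$$\Phi(\theta)=\sin\theta-\sum_jh_j\sin((2j+1)\theta)$$
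*vanishes on $[0,\theta_0]$ and is nonnegative on $[\theta_0,\pi/2]$.*

*Proof.* Put $a=\pi/2-\theta_0$ and $\mu=\pi/(2a)$, so that $1<\mu<2$. Let $\chi(t)=\cos\mu t$ on $[0,a]$ and $\chi(t)=0$ on $[a,\pi/2]$. This function is continuous and nonnegative.

The functions $\cos lt$, with $l$ positive and odd, form an orthogonal basis on $[0,\pi/2]$. Integration gives
$$\chi(t)=\sum_{l\text{ odd}}c_l\cos lt,\qquad c_l=\frac{4\mu}\pi\,\frac{\cos la}{\mu^2-l^2}.$$
The series converges uniformly, and $c_1>0$. With all sums over odd $l$, the identity $\chi(a)=0$ and a telescoping sum give
$$\sum_{l\ge3}\frac{\cos^2la}{l^2-\mu^2}=\frac{\cos^2a}{\mu^2-1},\qquad\sum_{l\ge3}\frac1{l^2-\mu^2}\le\sum_{l\ge3}\frac1{l^2-4}=\frac13.$$
By the Cauchy–Schwarz inequality,
$$\kappa:=\frac1{c_1}\sum_{l\ge3}|c_l|\le\sqrt{\frac{\mu^2-1}3}<1.$$

Put $v_j=(-1)^jc_{2j+1}/c_1$ for $j\ge1$. Then
$$\chi(\pi/2-\theta)/c_1=\sin\theta+\sum_{j\ge1}v_j\sin((2j+1)\theta).$$
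With $\varepsilon=(1-\kappa)/2$, define $h_0=0$, $h_{-1}=\varepsilon$, and
$$h_j=(1+\varepsilon)\max\{-v_j,0\},\qquad h_{-1-j}=(1+\varepsilon)\max\{v_j,0\},\qquad j\ge1.$$
Then $\Phi(\theta)=(1+\varepsilon)\chi(\pi/2-\theta)/c_1$, which has the required signs. Also $|h|=\varepsilon+(1+\varepsilon)\kappa<\kappa+2\varepsilon=1$, and $h_j=\mathcal O(j^{-2})$. □

For a sequence $y=(y^k)_{k\in\mathbb Z}$, define
$$(\mathcal Hy)^k=y^k-\sum_jh_jy^{k+j}.$$

**Lemma 6.** *Every absolutely summable sequence $y$ satisfies*
$$\sum_{k\in\mathbb Z}\big\langle Gy^k-G^Ty^{k-1},(\mathcal Hy)^k\big\rangle\ge0.$$

*Proof.* Let $Y(\theta)=\sum_ky^ke^{-2\mathrm ik\theta}$ for $|\theta|\le\pi/2$. The two factors have transforms
$$2\mathrm ie^{-\mathrm i\theta}W(\theta)Y(\theta)\qquad\text{and}\qquad\Big(1-\sum_jh_je^{2\mathrm ij\theta}\Big)Y(\theta),$$
where $W(\theta)=S\sin\theta-\mathrm iJ\cos\theta$ is Hermitian. By Parseval's identity, the sum equals
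$$\frac2\pi\int_{-\pi/2}^{\pi/2}\Phi(\theta)\,Y(\theta)^*W(\theta)Y(\theta)\,d\theta.$$
Now
$$W(\theta)=I\sin\theta-\frac12\begin{pmatrix}0&(\sin\theta+\mathrm i\cos\theta)B^T\\(\sin\theta-\mathrm i\cos\theta)B&0\end{pmatrix}.$$
The second term has norm $\|B\|/2\le\sin\theta_0$. Thus $W(\theta)\succeq0$ for $\theta\ge\theta_0$, and $W(\theta)\preceq0$ for $\theta\le-\theta_0$. The odd function $\Phi$ has the same signs on these two ranges and vanishes between them. The integrand is therefore nonnegative. □

**Remark 1.** Finitely many weights cannot satisfy Lemma 5. A trigonometric polynomial that vanishes on an interval is zero, whereas the coefficient of $\sin\theta$ in $\Phi$ is $1-h_0+h_{-1}>0$.

### C. Bounding the Total Defect

**Lemma 7.** $\mathbb E\Theta\le C_b\Delta^2$.

*Proof.* We first extend $z^1,\dots,z^K$ to all integer times so that Lemma 6 produces no term after time $K$. This step plays the role of the multiplier factorization in [19].

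Consider a random walk on $\mathbb Z$ that jumps by $j$ with probability $h_j$ and is killed with probability $1-|h|$ at each step. For $1\le l\le K$, let $P_{kl}$ be the probability that the walk started at $k$ makes its first visit to $(-\infty,K]$ after time zero at $l$. These numbers do not depend on the iterates. They satisfy
$$\sum_{l=1}^KP_{kl}\le1,\qquad P_{kl}\le\Gamma_{l-k},\qquad\Gamma:=\sum_{t\ge1}h^{*t},$$
where $h^{*t}$ is the $t$-fold convolution. Subadditivity of the square root gives
$$\sum_j\Gamma_j\sqrt{1+|j|}\le\sum_{t\ge1}\Big(|h|^t+t|h|^{t-1}\sum_jh_j\sqrt{|j|}\Big)\le C_b.\tag{8}$$
Define
$$y^k=\begin{cases}0,&k\le0,\\z^k,&1\le k\le K,\\\sum_{l=1}^KP_{kl}z^l,&k>K.\end{cases}$$
Conditioning on the first jump shows that, for every $k$,
$$(\mathcal Hy)^k=y^k-\sum_{l=1}^KP_{kl}z^l.\tag{9}$$
In particular, $(\mathcal Hy)^k=0$ for $k>K$, and always $\|(\mathcal Hy)^k\|\le2Z$. For $k>K$, convexity and $F(0)=0$ give $F(y^k)\le\sum_lP_{kl}F(z^l)$. By (8), both $y^k$ and $F(y^k)$ are absolutely summable.

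Next put $a_k=F(y^k)-\sum_jh_jF(y^{k+j})$. Then
$$\sum_{k\in\mathbb Z}a_k=(1-|h|)\sum_kF(y^k)\ge0.$$
For $k\le0$ we have $a_k\le0$, since $F(y^k)=0$ and $F\ge0$. For $k>K$ we have $y^k=\sum_jh_jy^{k+j}$, so $a_k\le0$ by Jensen's inequality. Hence $\sum_{k=1}^Ka_k\ge0$.

For $1\le k\le K$, apply the subgradient inequality at $z^k$ to the points $0$ and $y^{k+j}$. Keeping the slack at $j=-1$ gives
$$\langle u^k,(\mathcal Hy)^k\rangle=(1-|h|)\langle u^k,z^k\rangle+\sum_jh_j\langle u^k,z^k-y^{k+j}\rangle\ge a_k+h_{-1}\beta_k.$$
Therefore
$$h_{-1}\Theta\le\sum_{k=1}^K\langle u^k,(\mathcal Hy)^k\rangle.\tag{10}$$

Now apply Lemma 6 to $y$. Its first factor vanishes for $k\le0$, and its second vanishes for $k>K$. By (3), the first factor is $e^k-u^k$ for $2\le k\le K$ and $e^1-u^1+G^Tz^0$ for $k=1$. Together with (10), this gives
$$h_{-1}\Theta\le\langle G^Tz^0,(\mathcal Hy)^1\rangle+\sum_{k=1}^K\langle\zeta^k+r^k,(\mathcal Hy)^k\rangle.\tag{11}$$

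The terms involving $z^0$ and $r^k$ are at most $(6\|z^0\|+2D)Z$. For the terms involving $\zeta^k$, use (9) and the fact that $\mathbb E\langle\zeta^k,z^l\rangle=0$ for $l<k$. Their expected sum is at most
$$\sum_{k=1}^K\big|\mathbb E\langle\zeta^k,z^k\rangle\big|+\sum_{j=0}^{K-1}\Gamma_j\sum_{k=1}^{K-j}\big|\mathbb E\langle\zeta^k,z^{k+j}\rangle\big|.$$
Taking expectations in (11) and using Lemmas 3 and 4 and (8), we conclude that
$$\mathbb E\Theta\le C_b\,\Delta\sqrt{\Delta^2+\mathbb E\Theta}.$$
Since $\mathbb E\Theta$ is finite, the claim follows. □

*Proof of Theorem 2.* Lemmas 3 and 7 give $\mathbb E[Z^2+X+\Theta]\le C_b\Delta^2$, which contains the first assertion.

Let $\|z\|\le\varrho$. We may assume $z\in\operatorname{dom}F$, since otherwise the gap is $-\infty$. Sum (5) over $2\le k\le K$ and add the two endpoint gaps:
$$2\sum_{k=1}^K\operatorname{Gap}(z^k,z)\le2(Z+\varrho)^2+\Theta+X+2\varrho\Big\|\sum_{k=2}^Ke^k\Big\|+\operatorname{Gap}(z^1,z)+\operatorname{Gap}(z^K,z).$$
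By (3), each endpoint gap obeys
$$\operatorname{Gap}(z^k,z)\le\langle u^k+2Jz,z^k-z\rangle\le(\|e^k\|+6Z+2\varrho)(Z+\varrho).$$
The resulting bound does not depend on $z$. Since $\mathbb E\|\sum_{k=2}^Ke^k\|^2\le2\Sigma^2+2D^2$, its expectation is at most $C_b(\Delta^2+\varrho^2)$. Divide by $2K$ and use convexity of $\operatorname{Gap}(\cdot,z)$. □

**Remark 2.** Take $\varphi,\psi$ to be indicators of compact convex sets, with no perturbations. Theorem 2 then gives duality gap $\mathcal O(1/K)$ for alternating projected gradient descent–ascent with any constant steps satisfying $\tau\tau'\|A\|^2<2$. This holds in every bilinear zero-sum game on such sets, from every starting point.

### D. Convergence of PR-ADMM

**Theorem 3.** *Run Algorithm 1 with any finite threshold and any variance schedule, and let $\hat x^K=\frac1K\sum_{k=1}^Kx^k$. For every $\Lambda\ge\|g^*\|$,*
$$\begin{aligned}&\mathbb E\big[\,|f(\hat x^K)-f(x^*)|+\Lambda\|\Pi\hat x^K\|\,\big]\\&\qquad\le\frac CK\Big(\eta\|x^0-x^*\|_M^2+\frac{\Lambda^2}{\eta\lambda_2}+\eta E^2U^2+\eta d\sum_{k=1}^K\sum_im_i\sigma_{i,k}^2\Big).\end{aligned}$$

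*Proof.* Use Lemma 2 and Theorem 2 with $b=1$. Since $g^*$ lies in the range of $L$, there is $q^*$ in that range with $(\eta L)^{1/2}q^*=-g^*$. Then $z^*=((2\eta M)^{1/2}x^*,q^*)$ is a saddle point, and
$$\|z^0-z^*\|^2\le2\eta\|x^0-x^*\|_M^2+\frac{\Lambda^2}{\eta\lambda_2}.$$

Choose $q$ in the range of $L$ with $(\eta L)^{1/2}q=3\Lambda\,\Pi\hat x^K/\|\Pi\hat x^K\|$, or $q=0$ if $\Pi\hat x^K=0$. Then $\|q-q^*\|\le\varrho:=4\Lambda/\sqrt{\eta\lambda_2}$, and
$$\operatorname{Gap}(\hat z^K,(p^*,q))=f(\hat x^K)-f(x^*)+3\Lambda\|\Pi\hat x^K\|.$$
By convexity,
$$f(\hat x^K)-f(x^*)\ge\langle g^*,\Pi\hat x^K\rangle\ge-\Lambda\|\Pi\hat x^K\|.$$
Thus this gap dominates the quantity in the statement, and Theorem 2 gives the bound. □

**Remark 3.** For the schedules (2), $\sum_k\sigma_{i,k}^2$ is at most $\sigma_{i,1}^2K_p/(1-R_P)$ and $\sigma_{i,1}^2(1+1/R_T)$, respectively. Both give rate $\mathcal O(1/K)$, even when every link is screened.

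With these schedules, the privacy parameter in Theorem 1 grows without bound as $K\to\infty$. We now hold it fixed. Let $\bar m=2E/N$, $m_{\min}=\min_im_i$ and $\bar f=\frac1N\sum_if_i$. Agent $i$ outputs $w_i=\frac1K\sum_{k=1}^K\tilde x_i^k$, which is a function of the transcript.

**Theorem 4.** *Suppose also that each $f_i$ is $V$-Lipschitz, that $x^0=0$, and that $\|w^*\|\le R$ for a known $R>0$. Given $K$, $U$ and $\rho>0$, put $R_U=R+\sqrt E\,U$ and*
$$\gamma=\frac{\sqrt d}{n\sqrt\rho},\qquad\Omega=\frac1{\lambda_2}+\frac{K^2\gamma^2}{m_{\min}},\qquad\eta=\frac V{R_U}\sqrt{\frac\Omega{\bar m}},\qquad\sigma_{i,k}^2=\frac{KV^2}{2\rho\eta^2m_i^2n^2}.$$
*Then Algorithm 1 is $\rho$-zCDP, and*
$$\frac1N\sum_i\mathbb E\big[\bar f(w_i)-\bar f(w^*)\big]\le CVR_U\Big(\frac1K\sqrt{\frac{\bar m}{\lambda_2}}+\frac{\sqrt d}{n\sqrt\rho}\sqrt{\frac{\bar m}{m_{\min}}}\Big).$$

*Proof.* Privacy follows from Theorem 1. Compare each $\hat x_i^K$ and each $w_i$ with the mean of the $\hat x_i^K$. The Lipschitz property gives
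$$\frac1N\sum_i\bar f(w_i)\le\frac{f(\hat x^K)+2V\sqrt N\,\|\Pi\hat x^K\|}N+\frac VN\sum_i\|w_i-\hat x_i^K\|.$$
Apply Theorem 3 with $\Lambda=2V\sqrt N$. In expectation, the first term exceeds $\bar f(w^*)$ by at most
$$\frac CK\Big(\eta\bar mR_U^2+\frac{V^2\Omega}\eta\Big).$$
The vector $w_i-\hat x_i^K$ is the average of $K$ independent noises. The second term therefore has expectation at most
$$\frac{V^2\gamma}{\eta m_{\min}}\le\frac{V^2}{\eta K}\cdot\frac{1+K^2\gamma^2}{2m_{\min}}\le\frac{V^2\Omega}{\eta K}.$$
Substituting $\eta$ completes the proof. □

**Remark 4.** On a fixed network, the privacy term has the dependence on $d$, $n$ and the privacy level known to be optimal, up to logarithms, for centralized Lipschitz empirical risk minimization [25]. We do not claim optimal dependence on $N$; server-based methods gain a further factor $N^{-1/2}$ [26]. Since $(\sum_k\sigma_{i,k}^2)(\sum_k\sigma_{i,k}^{-2})\ge K^2$, constant variance minimizes the bound of Theorem 3 at a fixed budget.

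## V. Sharpness and Examples

We first show that the step-size range in Theorem 2 cannot be extended past 2. The example is a short cycle, in the spirit of those used for the heavy-ball method in [27].

**Theorem 5.** *For every $b>2$, there is an unperturbed instance of (1) with $\|B\|^2=b$, $\psi=0$ and $\varphi$ polyhedral and Lipschitz on $\mathbb R^3$, such that*
$$\operatorname{Gap}(\hat z^K,z^*)\ge(b-2)/4\qquad\text{for all }K.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and write $p=(a,t)\in\mathbb C\times\mathbb R$. With $c=b/2-1$, let
$$\varphi(a,t)=c\max\{\|a\|_1,\,|t-\tfrac12|\},\qquad B(a,t)=\sqrt b\,a.$$
The point $p^*=(0,\frac12)$, $q^*=0$ is a saddle point. We claim that
$$p^k=(\mathrm i^k,0),\qquad q^k=\frac{\sqrt b\;\mathrm i^k}{1+\mathrm i}$$
is an orbit. Direct calculation gives $q^k=q^{k-1}+Bp^k$ and
$$p^{k-1}-B^Tq^{k-1}-p^k=\big(c(1+\mathrm i)\mathrm i^k,\,0\big).$$
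Near $p^k$ we have $\varphi=c\|a\|_1$, and $(1+\mathrm i)\mathrm i^k$ is a subgradient of $\|\cdot\|_1$ at $\mathrm i^k$. This verifies the primal step.

The last coordinate of every average $\hat p^K$ is zero. Hence $\operatorname{Gap}(\hat z^K,z^*)=\varphi(\hat p^K)\ge c/2$. □

The next example shows that the averaging in Theorem 3 is necessary. This matters because the algorithm in [1] returns its last iterate.

**Example 1.** Take two agents, $d=1$, $f_1(w)=Vw$, $f_2(w)=-Vw$, $x^0=0$, no noise, and $U<V/\eta$. Let $\delta^k=x_1^k-x_2^k$. Then $\delta^0=0$ and $\delta^1=-V/\eta$, so the link is screened from iteration 1 onward. Steps 2 and 4 give
$$\delta^{k+1}-\delta^k+\sum_{t=1}^k\delta^t=-V/\eta,$$
and hence $\delta^{k+1}=\delta^k-\delta^{k-1}$. The sequence $\eta\delta^k/V$ repeats $0,-1,-1,0,1,1$ forever, so the last iterates do not converge to consensus.

For $K\equiv1\pmod6$, the two averages differ by exactly $V/(\eta K)$. The order $1/K$ in Theorem 3 therefore cannot be improved.

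## VI. Conclusion

A finite screening threshold turns private decentralized ADMM into a perturbed Arrow–Hurwicz method. We proved that this method has an $\mathcal O(1/K)$ ergodic rate on all bilinearly coupled convex–concave problems with a saddle point when $\tau\tau'\|A\|^2<2$, and that it can fail above 2. Noise enters the bound through its total variance. This yields the convergence rate of PR-ADMM and its accuracy at a fixed privacy budget. We leave open the endpoint $\tau\tau'\|A\|^2=2$, and whether the term $E^2U^2$ in Theorem 3 can be removed.
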